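\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\sub}[1]{\langle #1\rangle}
\newcommand{\res}[1]{{\downarrow_{#1}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DS}{D(\mathbb{S})}
\newcommand{\pt}{\mathit{pt}}
\newcommand{\WP}{\mathit{WP}}
\newcommand{\IF}{\mathit{IF}}
\newcommand{\toss}{\mathit{toss}}
\newcommand{\Skip}{\texttt{skip}}
\newcommand{\rand}{\xleftarrow{\$}}
\newcommand{\cond}[3]{\texttt{if}\ #1\ \texttt{then}\ #2\ \texttt{else}\ #3}
\newcommand{\while}[2]{\texttt{while}\ #1\ \texttt{do}\ #2}

\title{On the Relative Completeness of Probabilistic Hoare Logic\\
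With While Loop and Countable Sums:\\ A Proof by Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In satisfaction-based probabilistic Hoare logic (PHL), an assertion is a true or false statement about a distribution of program states. The main theorem of Sun, Su, Bian and Cui says that their PHL with While loop is sound and relatively complete. We give a short proof. The meaning of a command is built from assignments and guards by composition and weighted sums, and each of these has an exact counterpart as a substitution in assertions. Loops then need no argument of their own. The proof uses no auxiliary Hoare logic, no coding of executions and no analysis of termination. As in the original weakest preconditions, assertions may contain countable sums, and completeness is relative to the valid implications between such assertions. We show that the sums are necessary once there are two program variables. The loop preterm originally printed has extra factors that make the loop axiom unsound; ours is equivalent to it with those factors deleted.
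\end{abstract}

\section{Introduction}

\textbf{Hoare Logic.}
A Hoare triple $\{\Phi\}C\{\Psi\}$ says that the command $C$ turns inputs satisfying $\Phi$ into outputs satisfying $\Psi$ \cite{Hoare}. Following Cook \cite{Cook}, a proof system for triples is \emph{relatively complete} if it derives every valid triple when it may use all valid implications between assertions. The hard step in proving this is usually to write the weakest precondition of a loop as an assertion \cite{Winskel}.

\medskip\noindent\textbf{Probabilistic Hoare Logic.}
For randomized programs, expectation-based logics take real-valued functions of the state as assertions \cite{Kozen85,MMS}. Satisfaction-based logics, which go back to Ramshaw \cite{Ramshaw}, take properties of distributions. Den Hartog and de Vink \cite{HV} and Chadha et al.\ \cite{Chadha} proved completeness results of the second kind for loop-free programs. The latter work computes \emph{weakest preterms}: expressions whose value before a command is the value of a given expression after it. Sun, Su, Bian and Cui \cite{SSBC} extend this method to loops by means of countable sums. Their main theorem states that the resulting system is sound and relatively complete.

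\medskip\noindent\textbf{Different Completeness Proofs.}
The argument of \cite{SSBC} first develops a complete Hoare logic for deterministic assertions. It uses the weakest preconditions of that logic to sort states by the number of iterations that guarantees an exit from the loop. States with no such number are advanced by one iteration and sorted again, infinitely many times.

Other completeness theorems with loops concern different logics. Those of Barthe et al.\ \cite{Ellora} and Zilberstein \cite{OL} admit arbitrary sets of distributions as assertions, so no precondition has to be expressed in a given syntax. Batz et al.\ \cite{BKKM} express weakest preexpectations in a finite syntax by G\"odel coding. Sun, Kulicki and Jiang \cite{SKJ} obtain a complete relational logic for rational probabilities. They use the duality between distributions and expectations, expand a loop as a series over its exit times, and represent the resulting functions in first-order arithmetic.

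\medskip\noindent\textbf{Our Contribution.}
We prove the main theorem of \cite{SSBC} directly from the definition of the semantics.
\begin{enumerate}
\item We prove soundness and relative completeness for assertions with countable sums (Theorem~\ref{th:main}). The programs and the form of the rules are those of \cite{SSBC}; the loop preterm is replaced. Loops may be nested and may diverge, probabilities may be irrational, and the set of program variables may be infinite. The whole argument consists of Lemmas~\ref{lem:extend}, \ref{lem:closure} and~\ref{lem:char} and the proof of the theorem. Its only analytic step is the rearrangement of nonnegative sums.
\item We justify our two departures from the text of \cite{SSBC} (Section~\ref{sec:compare}). Its loop preterm has to be corrected, and deleting some factors gives an expression equivalent to ours. Its preterms use countable sums that its grammar omits, and with two program variables the theorem fails if they are forbidden.
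\end{enumerate}

The ingredients are not new. Reading a program as an expression in tests, composition and sums, and running that expression backwards, is due to Kozen \cite{Kozen81,Kozen85}. Our loop clause is the syntactic form of the standard exit series, recorded for expectations in \cite[Lemma~2.6]{SKJ}. Preterms and conditional terms come from \cite{Chadha}, and the last step, from weakest preconditions to completeness, is the classical one. The simplification is to apply Kozen's operations to \emph{substitutions in assertions}. A preterm is then an expression by construction, so we need neither a duality theorem for expectations nor a representation theorem. Random assignment, conditional and loop all become instances of one fact about sums.

Section~\ref{sec:det} fixes the programming language. Section~\ref{sec:prob} contains the proof, followed by the comparison with \cite{SSBC}. Section~\ref{sec:end} concludes.

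\section{Deterministic Assertions and Probabilistic Commands}\label{sec:det}

The definitions in this section are those of \cite{SSBC}.

\subsection{Deterministic Expressions and Formulas}

Fix disjoint sets of program variables $X,Y,\dots$ and logical variables $x,y,\dots$. A \emph{state} $S$ gives an integer to each program variable, and $\mathbb{S}$ is the set of states. An \emph{interpretation} $I$ gives an integer to each logical variable.

\begin{definition}[Deterministic expressions and formulas]
With $aop$ ranging over $+,-,\times,\dots$ and $rop$ over $=,<,\le,\dots$, let
\[
e::=n\mid X\mid x\mid e\ aop\ e,\qquad
\phi::=\top\mid\bot\mid e\ rop\ e\mid\neg\phi\mid\phi\wedge\phi\mid\forall x\,\phi,
\]
where $n\in\mathbb{Z}$. We write $E$ for an expression and $B$ for a formula in which no logical variable occurs.
\end{definition}

The value $\sem{E}S$ and the relation $S\models^I\phi$ have their usual meaning over the integers. Let $\phi[X/E]$ be $\phi$ with $E$ in place of $X$. No variable of $E$ can be captured, so induction on expressions and formulas gives the familiar equivalence
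\begin{equation}\label{eq:subst}
S\models^I\phi[X/E]\quad\text{iff}\quad S[X\mapsto\sem{E}S]\models^I\phi .
\end{equation}

\subsection{Commands}

\begin{definition}[Syntax of commands]
\[
C::=\Skip\mid X\leftarrow E\mid X\rand R\mid C_1;C_2\mid\cond{B}{C_1}{C_2}\mid\while{B}{C}.
\]
Here $R=\{a_1:k_1,\dots,a_n:k_n\}$, the $k_j$ are integers, and the $a_j$ are nonnegative reals with sum~$1$.
\end{definition}

A \emph{probabilistic state} is a function $\mu:\mathbb{S}\to[0,1]$ of total mass $|\mu|=\sum_S\mu(S)\le1$. These functions form the set $\DS$. We write $\mu_S$ for the unit mass at $S$. The restriction $\res{B}\mu$ agrees with $\mu$ where $B$ holds and is zero elsewhere. Sums of probabilistic states, and of maps between them, are taken pointwise.

\begin{definition}[Semantics of commands]\label{def:sem}
The map $\sem{C}:\DS\to\DS$ is given by
\begin{align*}
\sem{\Skip}&=\mathrm{id},\\
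\sem{X\leftarrow E}\mu&=\textstyle\sum_S\mu(S)\,\mu_{S[X\mapsto\sem{E}S]},\\
\sem{X\rand R}&=\textstyle\sum_{j=1}^n a_j\sem{X\leftarrow k_j},\\
\sem{C_1;C_2}&=\sem{C_2}\circ\sem{C_1},\\
\sem{\cond{B}{C_1}{C_2}}&=\sem{C_1}\circ\res{B}+\sem{C_2}\circ\res{\neg B},\\
\sem{\while{B}{C}}&=\textstyle\sum_{i=0}^\infty\res{\neg B}\circ(\sem{C}\circ\res{B})^i.
\end{align*}
\end{definition}

These maps take values in $\DS$ because, by induction on commands, they do not increase mass. For the loop, put $\nu_i=(\sem{C}\circ\res{B})^i\mu$ and add up the inequalities $|\res{\neg B}\nu_i|\le|\nu_i|-|\nu_{i+1}|$.

One may also allow arbitrary deterministic formulas as guards. Then $\sem{C}$ depends on $I$, and the proofs below apply to each $I$ separately.

\section{Probabilistic Hoare Logic with Probabilistic Formulas}\label{sec:prob}

\subsection{Probabilistic formulas}

From now on an interpretation also gives a real number to each real variable $\mathfrak{x}$.

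\begin{definition}[Real expressions and probabilistic formulas]\label{def:assert}
With $a\in\mathbb{R}$, these are generated inductively by
\[
r::=a\mid\mathfrak{x}\mid\PP(\phi)\mid r\ aop\ r\mid\textstyle\sum_{i=0}^\infty r_i,
\qquad
\Phi::=r\ rop\ r\mid\neg\Phi\mid\Phi\wedge\Phi .
\]
The expressions $\PP(\phi)$ are called \emph{atoms}.
\end{definition}

The countable sum is used tacitly in \cite{SSBC}. It is part of the grammar in the companion paper on quantum programs \cite[Definition~10]{SSBW}.

\begin{definition}[Semantics of real expressions and probabilistic formulas]
We put
\[
\sem{a}^I_\mu=a,\qquad \sem{\mathfrak{x}}^I_\mu=I(\mathfrak{x}),\qquad
\sem{\PP(\phi)}^I_\mu=\sum_{S\models^I\phi}\mu(S).
\]
Operations, series, comparisons and connectives have their usual meaning over the reals. This defines $\sem{r}^I_\mu$ and $\mu\models^I\Phi$. We write $\models\Phi$ if $\mu\models^I\Phi$ for all $\mu$ and $I$.
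\end{definition}

For definiteness a divergent series has value $0$; any other fixed value would do. Two expressions, or two formulas, are \emph{equivalent} if they have the same value for all $\mu$ and $I$.

\subsection{Weakest preterms}

An assertion sees a probabilistic state only through its atoms. To move an assertion backwards through a command, it is therefore enough to say what becomes of each atom.

\begin{definition}[Substitutions]
A \emph{substitution} $\sigma$ assigns a real expression $\sigma\PP(\phi)$ to each atom $\PP(\phi)$. We write $\sigma r$ and $\sigma\Phi$ for the result of replacing all atoms of $r$ or $\Phi$ accordingly. Besides the identity $\mathrm{id}$, we use the following substitutions:
\begin{align*}
\sub{X/E}\,\PP(\phi)&=\PP(\phi[X/E]),&
(\sigma\tau)\,\PP(\phi)&=\sigma(\tau\PP(\phi)),\\
\sub{B}\,\PP(\phi)&=\PP(\phi\wedge B),&
\bigl(\textstyle\sum_j a_j\sigma_j\bigr)\,\PP(\phi)&=\textstyle\sum_j a_j\times\sigma_j\PP(\phi).
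\end{align*}
The index $j$ runs over $\{1,\dots,n\}$ or over $\mathbb{N}$, the weights $a_j$ are nonnegative reals, and weights equal to $1$ are omitted.
\end{definition}

Replacement commutes with every constructor of expressions and formulas, so $(\sigma\tau)\Phi=\sigma(\tau\Phi)$. The expression $\sub{B}r$ is the conditional term $r/B$ of \cite{Chadha}.

\begin{definition}[Mirroring]
A substitution $\sigma$ \emph{mirrors} a map $F:\DS\to\DS$ if
\[
\sem{\sigma\PP(\phi)}^I_\mu=\sem{\PP(\phi)}^I_{F\mu}\qquad\text{for all }\phi,\ \mu\text{ and }I.
\]
\end{definition}

\begin{lemma}\label{lem:extend}
If $\sigma$ mirrors $F$, then for all $r$, $\Phi$, $\mu$ and $I$,
\[
\sem{\sigma r}^I_\mu=\sem{r}^I_{F\mu},\qquad\text{and}\qquad
\mu\models^I\sigma\Phi\ \text{ iff }\ F\mu\models^I\Phi .
\]
\end{lemma}

\begin{proof}
Use induction on $r$ and then on $\Phi$. For atoms this is the hypothesis. Constants and real variables are unchanged by $\sigma$, and their values do not depend on the probabilistic state. Every other constructor commutes with $\sigma$, and its value is a function of the values of its arguments.
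\end{proof}

The next lemma covers every operation that occurs in Definition~\ref{def:sem}.

\begin{lemma}\label{lem:closure}
\leavevmode
\begin{enumerate}
\item $\mathrm{id}$ mirrors $\mathrm{id}$, $\sub{B}$ mirrors $\res{B}$, and $\sub{X/E}$ mirrors $\sem{X\leftarrow E}$.
\item If $\sigma$ mirrors $F$ and $\tau$ mirrors $G$, then $\sigma\tau$ mirrors $G\circ F$.
\item If each $\sigma_j$ mirrors $F_j$, and $F=\sum_j a_jF_j$ takes values in $\DS$, then $\sum_j a_j\sigma_j$ mirrors $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The identity is trivial. The mass that $\res{B}\mu$ gives to $\phi$ is the sum of $\mu(S)$ over the states satisfying $\phi\wedge B$. The mass that $\sem{X\leftarrow E}\mu$ gives to $\phi$ is the sum of $\mu(S)$ over the states with $S[X\mapsto\sem{E}S]\models^I\phi$. By \eqref{eq:subst}, these are the states satisfying $\phi[X/E]$.

(2) By Lemma~\ref{lem:extend},
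$\sem{\sigma(\tau\PP(\phi))}^I_\mu=\sem{\tau\PP(\phi)}^I_{F\mu}=\sem{\PP(\phi)}^I_{G(F\mu)}$.

(3) Since all terms are nonnegative, we may exchange the order of summation:
\[
\sum_j a_j\sem{\sigma_j\PP(\phi)}^I_\mu
=\sum_j a_j\sum_{S\models^I\phi}(F_j\mu)(S)
=\sum_{S\models^I\phi}(F\mu)(S)
=\sem{\PP(\phi)}^I_{F\mu}.
\]
The right side is at most $1$, so the series on the left converges.
\end{proof}

We now copy Definition~\ref{def:sem}, reversing the order of every composition.

\begin{definition}[Weakest preterms and preconditions]\label{def:pt}
The substitution $\pt_C$ is defined by recursion on $C$:
\begin{align*}
\pt_{\Skip}&=\mathrm{id},\\
\pt_{X\leftarrow E}&=\sub{X/E},\\
\pt_{X\rand R}&=\textstyle\sum_{j=1}^n a_j\sub{X/k_j},\\
\pt_{C_1;C_2}&=\pt_{C_1}\,\pt_{C_2},\\
\pt_{\cond{B}{C_1}{C_2}}&=\sub{B}\,\pt_{C_1}+\sub{\neg B}\,\pt_{C_2},\\
\pt_{\while{B}{C}}&=\textstyle\sum_{i=0}^\infty\bigl(\sub{B}\,\pt_C\bigr)^i\sub{\neg B}.
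\end{align*}
The \emph{weakest preterm} of $r$ is $\pt(C,r)=\pt_C\,r$. The \emph{weakest precondition} of $\Phi$ is $\WP(C,\Phi)=\pt_C\,\Phi$.
\end{definition}

The $i$th summand of $\pt(\while{B}{C},\PP(\phi))$ is the probability of leaving the loop after exactly $i$ iterations in a state satisfying $\phi$. An infinite run contributes to no summand.

\begin{example}\label{ex:coin}
Let $\toss$ be $Y\rand\{\frac12:0,\frac12:1\}$ and let $W$ be $\while{Y=0}{\toss}$. Up to equivalence, $\sub{Y=0}\,\pt_{\toss}$ sends both $\PP(Y\ne0)$ and $\PP(Y=0)$ to $\frac12\PP(Y=0)$. Hence $\pt(W,\PP(\top))$ is equivalent to $\PP(Y\ne0)+\sum_{i\ge1}2^{-i}\,\PP(Y=0)$, and so to $\PP(\top)$.
\end{example}

\begin{lemma}[Characterization]\label{lem:char}
For every command $C$, the substitution $\pt_C$ mirrors $\sem{C}$. Consequently
\[
\sem{\pt(C,r)}^I_\mu=\sem{r}^I_{\sem{C}\mu},\qquad\text{and}\qquad
\mu\models^I\WP(C,\Phi)\ \text{ iff }\ \sem{C}\mu\models^I\Phi .
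\]
\end{lemma}

\begin{proof}
Use induction on the command, and apply Lemma~\ref{lem:closure} to the matching lines of Definitions~\ref{def:sem} and~\ref{def:pt}. Part (1) handles $\Skip$ and assignment, and part (2) handles sequencing. The other three lines are sums. Their summands match by (1) and (2), and then (3) applies. For instance, in the loop $\sub{B}\,\pt_C$ mirrors $\sem{C}\circ\res{B}$, so $(\sub{B}\,\pt_C)^i\sub{\neg B}$ mirrors $\res{\neg B}\circ(\sem{C}\circ\res{B})^i$. The two consequences follow from Lemma~\ref{lem:extend}.
\end{proof}

\subsection{Proof system with probabilistic formulas}

A triple is \emph{valid}, written $\models\{\Phi\}C\{\Psi\}$, if $\mu\models^I\Phi$ implies $\sem{C}\mu\models^I\Psi$ for all $\mu$ and $I$. The following rules are those of \cite{SSBC}, with $\WP$ as in Definition~\ref{def:pt}.

\begin{definition}[Proof system of PHL]
The axiom SKIP is $\vdash\{\Phi\}\Skip\{\Phi\}$. The axioms AS, PAS, IF and WHILE are
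\[
\vdash\{\WP(C,\Phi)\}\,C\,\{\Phi\},
\]
where $C$ is an assignment, a random assignment, a conditional and a loop, respectively. The rules are
\[
\text{SEQ: }\frac{\vdash\{\Phi\}C_1\{\Theta\}\quad\vdash\{\Theta\}C_2\{\Psi\}}{\vdash\{\Phi\}C_1;C_2\{\Psi\}}
\qquad
\text{CONS: }\frac{\models\Phi'\to\Phi\quad\vdash\{\Phi\}C\{\Psi\}\quad\models\Psi\to\Psi'}{\vdash\{\Phi'\}C\{\Psi'\}}.
\]
\end{definition}

For the loop of Example~\ref{ex:coin}, WHILE and CONS give $\vdash\{\PP(\top)=1\}\,W\,\{\PP(\top)=1\}$, which expresses almost sure termination.

\begin{theorem}[Soundness and relative completeness]\label{th:main}
For every command $C$ and all probabilistic formulas $\Phi,\Psi$ of Definition~\ref{def:assert}, where countable sums are allowed,
\[
\vdash\{\Phi\}C\{\Psi\}\quad\text{iff}\quad\models\{\Phi\}C\{\Psi\}.
\]
\end{theorem}

\begin{proof}
Soundness: the axioms are valid by Lemma~\ref{lem:char}. SEQ preserves validity because $\sem{C_1;C_2}=\sem{C_2}\circ\sem{C_1}$, and CONS does so by the definition of validity.

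Completeness: we first show $\vdash\{\pt_C\Psi\}C\{\Psi\}$ for all $\Psi$, by induction on $C$. This is an axiom unless $C$ is $C_1;C_2$. In that case $\pt_C\Psi=\pt_{C_1}(\pt_{C_2}\Psi)$, and SEQ applies to the two induction hypotheses with $\Theta=\pt_{C_2}\Psi$. Now suppose $\models\{\Phi\}C\{\Psi\}$. Lemma~\ref{lem:char} gives $\models\Phi\to\pt_C\Psi$, and CONS gives $\vdash\{\Phi\}C\{\Psi\}$.
\end{proof}

The derivation is finite. Apart from $\Phi$, it contains only formulas obtained from $\Psi$ by substitutions $\pt_{C'}$. The theorem therefore also holds in every class of formulas closed under these substitutions, so the only sums one has to admit are those generated from program texts. Moreover, by CONS, it remains true if the preconditions in the axioms are replaced by any equivalent formulas.

\subsection{Comparison with the original formulation}\label{sec:compare}

The proof is now complete. This subsection relates Theorem~\ref{th:main} to the text of \cite{SSBC}. Here we also use that each $\sem{C}$ is \emph{linear}: it commutes with countable nonnegative combinations that stay in $\DS$, and in particular it is monotone. This holds because assignments and restrictions are linear, and composition and weighted sums preserve linearity.

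\medskip\noindent\textbf{The original preterms.}
Definition~\ref{def:pt} differs from the calculus of \cite{SSBC} in two clauses. For random assignment, that paper splits the states according to which of the formulas $\phi[X/k_j]$ hold. Collecting the terms that carry each weight $a_j$ gives our clause.

For a loop $W=\while{B}{C}$, it uses formulas $w_0,w_1,\dots,w_\infty$. The formula $w_k$ says that $k$ is the least number of executions of $C$ that guarantees $\neg B$ upon termination, and $w_\infty$ says that there is no such number. They are written with infinite conjunctions, whose presence does not affect \eqref{eq:subst} or our lemmas. Put $\IF=\cond{B}{C}{\Skip}$ and $f=\sub{w_\infty}\,\pt_C$. In our notation, the preterm of $\PP(\phi)$ printed there is
\begin{equation}\label{eq:old}
\sum_{i=0}^\infty\left[
f^i\Bigl(\sum_{k=0}^\infty\underline{\PP(w_k)}\times\sub{w_k}(\pt_{\IF})^k\,\PP(\phi)\Bigr)
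\times\underline{\prod_{j<i}f^j\,\PP(w_\infty)}\right].
\end{equation}
Restriction does not normalize, so the underlined factors count probabilities a second time. For example, take $\while{X=1}{X\leftarrow0}$ and $\phi=\top$. Then $w_0$ is $X\ne1$, $w_1$ is $X=1$, and \eqref{eq:old} is equivalent to $\PP(X\ne1)^2+\PP(X=1)^2$. When both probabilities are $\frac12$, its value is $\frac12$, although the loop terminates with probability $1$. Thus WHILE is unsound with the preterm as printed. Deleting the underlined factors repairs it.

\begin{proposition}\label{prop:old}
Suppose that each state satisfies exactly one of $w_0,w_1,\dots,w_\infty$, that $w_\infty$ implies $B$, and that $\sem{C}^k\mu_S$ gives no mass to $B$ whenever $S\models w_k$ with $k$ finite. Then \eqref{eq:old} without its underlined factors is equivalent to $\pt(W,\PP(\phi))$.
\end{proposition}

\begin{proof}
We write composition as juxtaposition and put
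\[
L=\sem{W},\qquad G=\sem{C}\res{B},\qquad N=\sem{C}\res{w_\infty},\qquad
A=\textstyle\sum_{k=0}^\infty\sem{\IF}^k\res{w_k}.
\]
Since $\sem{\IF}=G+\res{\neg B}$ and $G\res{\neg B}=0$, induction gives $\sem{\IF}^k=G^k+\sum_{i<k}\res{\neg B}G^i$. If $S\models w_k$, then $G^k\mu_S\le\sem{C}^k\mu_S$ gives no mass to $B$, so $L\mu_S=\sem{\IF}^k\mu_S$. If $S\models w_\infty$, then $S\models B$, so $L\mu_S=LG\mu_S=LN\mu_S$. By linearity $L=A+LN$, and hence $L=\sum_{i<n}AN^i+LN^n$ for every $n$. As $N\le G$, the remainder satisfies
\[
LN^n\mu\le LG^n\mu=\textstyle\sum_{i\ge n}\res{\neg B}G^i\mu\longrightarrow0 .
\]
Therefore $L=\sum_iAN^i$. By Lemmas~\ref{lem:closure} and~\ref{lem:char}, both $\sum_if^i\bigl(\sum_k\sub{w_k}(\pt_{\IF})^k\bigr)$ and $\pt_W$ mirror this map.
\end{proof}

The formulas described above satisfy the three hypotheses. The proof uses nothing about $\pt_C$ except that it mirrors $\sem{C}$, so it applies inductively to nested loops. Hence Theorem~\ref{th:main} also holds for the calculus of \cite{SSBC} itself, once the underlined factors are deleted.

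\medskip\noindent\textbf{Countable sums.}
Call a probabilistic formula \emph{finite} if it contains no countable sum. No better choice of loop preterm would let us work with finite formulas alone.

\begin{proposition}\label{prop:finite}
Suppose there are at least two program variables. There is a valid triple $\{\Phi\}C_1;C_2\{\Psi\}$, with $\Phi$ and $\Psi$ finite, such that no finite $\Theta$ makes both $\{\Phi\}C_1\{\Theta\}$ and $\{\Theta\}C_2\{\Psi\}$ valid.
\end{proposition}

\begin{proof}
With $\toss$ as in Example~\ref{ex:coin}, let
\begin{align*}
C_1&=\while{Y=0}{(\toss;\ X\leftarrow X+1)}, & \Phi&=\bigl(\PP(X=0\wedge Y=0)=1\bigr),\\
C_2&=\while{X>0\wedge Y=1}{(\toss;\ X\leftarrow X-1)}, & \Psi&=\bigl(\PP(Y=1)=\tfrac13\bigr).
\end{align*}
Take any state $S$ with $X=Y=0$, and put $S_n=S[X\mapsto n,\,Y\mapsto1]$. Then $\nu=\sem{C_1}\mu_S$ equals $\sum_{n\ge1}2^{-n}\mu_{S_n}$. Started in $S_n$, the command $C_2$ ends with $Y=1$ with probability $2^{-n}$. Since $\sum_{n\ge1}4^{-n}=\frac13$, the triple is valid by linearity.

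Suppose a finite $\Theta$ makes both triples valid, and fix $I$. Then $\nu\models^I\Theta$. Only finitely many atoms $\PP(\phi)$ occur in $\Theta$, so there are $1\le m<n$ such that $S_m$ and $S_n$ agree on all these $\phi$. Obtain $\nu'$ from $\nu$ by moving the mass of $S_n$ to $S_m$. No atom of $\Theta$ changes its value, so $\nu'\models^I\Theta$. But $\sem{C_2}\nu'$ gives $Y=1$ the probability $\frac13+2^{-n}(2^{-m}-2^{-n})>\frac13$, a contradiction.
\end{proof}

Any derivation of this triple ends with SEQ, possibly followed by uses of CONS. In a sound system with finite formulas only, the middle assertion of that SEQ step would be such a $\Theta$. So over finite formulas the system is incomplete, whichever valid axioms are chosen for AS, PAS, IF and WHILE.

\section{Conclusions and Future Work}\label{sec:end}

With countable sums in assertions, the weakest preterm calculus of PHL is the semantics of commands written in reverse order. Soundness and relative completeness follow because mirroring is preserved by composition and by weighted sums.

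As in \cite{SSBC}, the loop axiom supplies a weakest precondition rather than an invariant, and CONS appeals to validity in a language with infinite expressions. We make no claim of completeness relative to first-order arithmetic, which \cite{SKJ} obtains for a relational logic. It would be useful to find classes of loops for which the implications required by CONS are decidable, and to see whether the same use of substitutions shortens the completeness proof for the quantum Hoare logic of \cite{SSBW}.

\begin{thebibliography}{99}

\bibitem{Ellora}
G. Barthe, T. Espitau, M. Gaboardi, B. Gr\'egoire, J. Hsu, and P.-Y. Strub. 2018.
An assertion-based program logic for probabilistic programs. In \emph{ESOP 2018}. arXiv:1803.05535.

\bibitem{BKKM}
K. Batz, B. L. Kaminski, J.-P. Katoen, and C. Matheja. 2021.
Relatively complete verification of probabilistic programs: an expressive language for expectation-based reasoning. \emph{Proc. ACM Program. Lang.} 5, POPL, 1--30.

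\bibitem{Chadha}
R. Chadha, L. Cruz-Filipe, P. Mateus, and A. Sernadas. 2007.
Reasoning about probabilistic sequential programs. \emph{Theor. Comput. Sci.} 379, 142--165.

\bibitem{Cook}
S. A. Cook. 1978.
Soundness and completeness of an axiom system for program verification. \emph{SIAM J. Comput.} 7, 70--90.

\bibitem{HV}
J. den Hartog and E. P. de Vink. 2002.
Verifying probabilistic programs using a Hoare like logic. \emph{Int. J. Found. Comput. Sci.} 13, 315--340.

\bibitem{Hoare}
C. A. R. Hoare. 1969.
An axiomatic basis for computer programming. \emph{Commun. ACM} 12, 576--580.

\bibitem{Kozen81}
D. Kozen. 1981.
Semantics of probabilistic programs. \emph{J. Comput. Syst. Sci.} 22, 328--350.

\bibitem{Kozen85}
D. Kozen. 1985.
A probabilistic PDL. \emph{J. Comput. Syst. Sci.} 30, 162--178.

\bibitem{MMS}
C. Morgan, A. McIver, and K. Seidel. 1996.
Probabilistic predicate transformers. \emph{ACM Trans. Program. Lang. Syst.} 18, 325--353.

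\bibitem{Ramshaw}
L. H. Ramshaw. 1979.
\emph{Formalizing the Analysis of Algorithms}. Ph.D. dissertation, Stanford University.

\bibitem{SKJ}
X. Sun, P. Kulicki, and S. Jiang. 2027.
Relative completeness of probabilistic relational Hoare logic. arXiv:2612.42863.

\bibitem{SSBC}
X. Sun, X. Su, X. Bian, and A. Cui. 2024.
On the relative completeness of satisfaction-based probabilistic Hoare logic with while loop. arXiv:2406.16054.

\bibitem{SSBW}
X. Sun, X. Su, X. Bian, and H. Wu. 2024.
On the relative completeness of satisfaction-based quantum Hoare logic. arXiv:2405.01940.

\bibitem{Winskel}
G. Winskel. 1993.
\emph{The Formal Semantics of Programming Languages}. MIT Press.

\bibitem{OL}
N. Zilberstein. 2025.
Outcome logic: a unified approach to the metatheory of program logics with branching effects. \emph{ACM Trans. Program. Lang. Syst.} doi:10.1145/3743131.

\end{thebibliography}

\end{document}
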